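\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[margin = 1in]{geometry}

\newcommand{\Oh}{{\mathcal O}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\xG}{x^{\mathsf G}}
\newcommand{\xA}{x^{\mathsf A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Instance optimality of the accelerated gradient method among safe fixed-step methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nesterov's accelerated gradient method is optimal in the worst case. This paper shows that it is also optimal, up to a constant factor, on every individual smooth convex problem, among fixed-step methods that are \emph{safe}. A method is safe if, whenever a minimizer exists, each iterate either stays within a constant multiple of the initial distance to it or obeys an $\Oh(1/k^2)$ error bound. For every objective, starting point, and number of steps, no safe method decreases the objective by more than a constant times what the accelerated method does, even when tuned to the problem. With more steps this factor tends to one, at a rate that no deterministic first-order algorithm can improve. The proof gives a converse to Pe\~na's convex conjugate bound. It also shows that, on each problem bounded below and for $0<\beta<1$, safe methods can reach the rate $k^{-2\beta}$ exactly when the gradient method has rate $k^{-\beta}$. For rates that are uniform over a sublevel set of starting points, this holds for all $\beta>0$.
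\end{abstract}

\section{Introduction}
\label{sec.intro}

The accelerated gradient method~\cite{Nest83} improves the $\Oh(1/k)$ guarantee of the gradient method to $\Oh(1/k^2)$, and no first-order method has a better guarantee in high dimension~\cite{NemiY83,Nest04}. Even the optimal constant is known~\cite{Dror17,KimF16}. These lower bounds come from specially constructed functions. They do not say whether, on the function one actually has to minimize, a different choice of step-sizes and momentum coefficients would do much better.

Pe\~na~\cite{Pena17} found an upper bound that does depend on the individual function. He bounded the objective values of the subgradient, gradient, and accelerated gradient methods by one expression in the convex conjugate of the objective. Gutman and Pe\~na~\cite{GutmP19,GutmP23} extended the bound to proximal, Bregman, and conditional gradient methods. Grimmer and Wang~\cite{GrimW26} recently showed that dual certificates are implicit in worst-case guarantees.

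This paper proves a converse. The same conjugate expression limits the progress of \emph{every} safe fixed-step method on \emph{every} convex function with Lipschitz gradient. Consequently the accelerated method is instance optimal in this class, with progress measured by the decrease of the objective (Theorem~\ref{thm.instance}). For power rates slower than $1/k^2$ the same is true of the remaining error, and the rate is determined by the conjugate near the origin (Theorem~\ref{thm.rates}). For complexity over a sublevel set of starting points, the best safe speed-up over the gradient method is quadratic on every function bounded below, up to a logarithmic factor and a factor of two in accuracy (Theorem~\ref{thm.uniform}). Finally, no deterministic first-order algorithm competes with safe methods at a better rate than the accelerated method (Theorem~\ref{thm.sharp}).

The closest earlier results concern quadratic objectives. There a fixed-step method is a polynomial in the Hessian, and polynomial inequalities show that semi-iterative methods gain at most a square root over the Landweber iteration; see Hanke~\cite{Hank91} and~\cite[Chapter 6]{EnglHN96}. This argument is not available for other functions. Beyond quadratics, the known converse results appear to treat one method at a time. For instance, D.~Br\'ezis~\cite{Brez74} compares monotone flows with their resolvents, and linear convergence of the gradient method forces quadratic growth~\cite{NecoNG19}. Other work constructs particular functions on which a particular method is slow~\cite{Ryu26,SiegW23,YangDDSXW26}. The results below hold for all functions and all safe methods at once. They rest on an embedding of an arbitrary problem into a larger one, where the classical worst-case quadratic hides an artificial minimizer from the method. (See Lemma~\ref{lemma.lift} in Section~\ref{sec.proof}.)

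\medskip

The proofs use the following standard facts~\cite[Chapters 12--14 and 18]{BausC17}. All norms are Euclidean. Let $\F_L$ be the class of convex functions $f:\R^n\to\R$, in any dimension $n$, whose gradient is $L$-Lipschitz. Let $f^*(z)=\sup_x\{\ip{z}{x}-f(x)\}$ and $\bar f=\inf f=-f^*(0)$. The \emph{envelope} of a closed proper convex function $\psi$ is
\[
x\mapsto \min_p\left\{\psi(p)+\tfrac12\|x-p\|^2\right\}.
\]
It belongs to $\F_1$, has the same infimum and minimizers as $\psi$, and has gradient $x-p$ at $x$, where $p$ attains the minimum. Conversely, each $f\in\F_1$ is the envelope of
\[
\psi_f:=\left(f^*-\tfrac12\|\cdot\|^2\right)^*.
\]
The minimum is then attained at $x^+:=x-\nabla f(x)$, and
\begin{equation}\label{eq.plus}
f(x^+)\le \psi_f(x^+)=f(x)-\tfrac12\|\nabla f(x)\|^2.
\end{equation}

\section{Fixed-step methods on individual problems}
\label{sec.main}

Fix $f\in\F_L$ and $x_0\in\R^n$. A minimizer need not exist. The gradient method is $\xG_0=x_0$ and $\xG_{k+1}=\xG_k-\frac1L\nabla f(\xG_k)$. The accelerated gradient method starts from $\xA_0=y_0=x_0$ and $\theta_0=1$, and sets
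\[
\xA_{k+1}=y_k-\tfrac1L\nabla f(y_k),\qquad
y_{k+1}=\xA_{k+1}+\tfrac{\theta_{k+1}(1-\theta_k)}{\theta_k}(\xA_{k+1}-\xA_k),
\]
where $\theta_{k+1}\in(0,1)$ solves $\theta_{k+1}^2=\theta_k^2(1-\theta_{k+1})$. For $t>0$ let
\begin{equation}\label{eq.M}
M(t):=\max_{z}\left\{-f^*(z)+\ip{z}{x_0}-\frac{t\|z\|^2}{2L}\right\}
=\min_{x}\left\{f(x)+\frac{L\|x-x_0\|^2}{2t}\right\}.
\end{equation}
The two expressions agree by Fenchel duality. If $\bar f>-\infty$, let $E(t):=M(t)-\bar f$. Then $E(t)$ is nonincreasing and $tE(t)$ is nondecreasing.

Pe\~na~\cite[Lemma 1 and its proof]{Pena17} shows that for $k\ge1$ the $k$-th iterate $x_k$ of either method satisfies
\[
f(x_k)\le -f^*(z_k)+\ip{z_k}{x_0}-\frac{\|z_k\|^2}{2\mu_k}
\]
for some $z_k$. Put $u_k:=x_0-z_k/\mu_k$. For the gradient method, $\mu_k=L/k$ and $u_k=\xG_k$. For the accelerated method, $\mu_k=L\theta_{k-1}^2\le 4L/(k+1)^2$ and $\xA_k,y_k\in\conv\{u_1,\dots,u_k\}$. It follows that
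\begin{equation}\label{eq.upper}
f(\xG_k)\le M(k),\qquad f(\xA_k)\le M\left((k+1)^2/4\right).
\end{equation}
By Fenchel's inequality, both methods also satisfy
\begin{equation}\label{eq.u}
\|u_k-x\|^2\le\|x_0-x\|^2+\frac{2}{\mu_k}\left(f(x)-f(x_k)\right)\quad\text{for all }x\in\R^n.
\end{equation}

A \emph{fixed-step method} of length $k$, as in~\cite{DrorT14}, is an array of real numbers $h_{ji}$. It generates
\[
x_j=x_0-\frac1L\sum_{i=0}^{j-1}h_{ji}\nabla f(x_i),\qquad j=1,\dots,k.
\]
For $C\ge1$, call the method \emph{$C$-safe} if for every objective $f\in\F_L$, every starting point $x_0$, every minimizer $\bar x$ of $f$, and every $j=1,\dots,k$, at least one of the following holds:
\begin{align}
\|x_j-\bar x\|&\le C\|x_0-\bar x\|,\tag{S1}\label{S1}\\
f(x_j)-f(\bar x)&\le \frac{C^2L\|x_0-\bar x\|^2}{2(j+1)^2}.\tag{S2}\label{S2}
\end{align}
The gradient method with any step-sizes in $[0,2/L]$ satisfies \eqref{S1} with $C=1$. By~\eqref{eq.u}, so does the accelerated method, viewed as the sequence $y_0,\dots,y_{k-1},\xA_k$. So does any concatenation of these, and hence any restart schedule. Every fixed-step method with a worst-case guarantee of the optimal order at all of its iterates is safe by~\eqref{S2}.

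In the theorems below the safe method may be chosen with full knowledge of $f$ and, except in Theorem~\ref{thm.uniform}, of $x_0$. Thus the first two theorems also cover adaptive restart rules.

\begin{theorem}\label{thm.instance}
Suppose $f\in\F_L$ and $x_0,\dots,x_k$ are generated by a $C$-safe method. Then for all $t>0$
\begin{equation}\label{eq.converse}
f(x_0)-\min_{j\le k}f(x_j)\le\left(1+\frac{144\,C^2(k+1)^2}{t}\right)\left(f(x_0)-M(t)\right).
\end{equation}
In particular, for all $m\ge1$
\begin{equation}\label{eq.instance}
f(x_0)-\min_{j\le k}f(x_j)\le\left(1+\left(24\,C\,\frac{k+1}{m+1}\right)^2\right)\left(f(x_0)-f(\xA_m)\right).
\end{equation}
\end{theorem}

Thus whatever decrease a $C$-safe method achieves in $k$ steps, the accelerated method achieves a fraction $1-\epsilon$ of it in $\Oh(Ck/\sqrt\epsilon)$ steps.

The next theorem compares errors. Let $e_0:=f(x_0)-\bar f$, and for $j\ge1$ let $e_j$ be the infimum of $f(x_j)-\bar f$ over all $C$-safe methods of length $j$.

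\begin{theorem}\label{thm.rates}
Suppose $f\in\F_L$ is bounded below, $C\ge1$, and $0<\beta<1$.
\begin{itemize}
\item[(a)] For every $k\in\{0,1,\dots,\infty\}$, the quantities
\[
\begin{array}{ll}
Q_{\mathsf{best}}=\displaystyle\sup_{0\le j<k+1}(j+1)^{2\beta}e_j, &
Q_{\mathsf A}=\displaystyle\sup_{0\le j<k+1}(j+1)^{2\beta}\left(f(\xA_j)-\bar f\right),\\[3ex]
Q_{\mathsf{conj}}=\displaystyle\sup_{1\le t\le(k+1)^2}t^\beta E(t),\qquad &
Q_{\mathsf G}=\displaystyle\sup_{0\le j<(k+1)^2}(j+1)^{\beta}\left(f(\xG_j)-\bar f\right)
\end{array}
\]
agree up to factors that depend only on $C$ and $\beta$. In $Q_{\mathsf A}$ the accelerated method can be replaced by any fixed-step method that always satisfies \eqref{S2}.
\item[(b)] For $k=\infty$ these quantities are finite if and only if there is $c>0$ such that
\begin{equation}\label{eq.holder}
f^*(z)\ge f^*(0)-c\|z\|^{2\beta/(1+\beta)}\quad\text{whenever }\|z\|\le1.
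\end{equation}
\item[(c)] If $E(t)=\Theta(t^{-\beta})$ as $t\to\infty$, then $f(\xG_j)-\bar f=\Theta(j^{-\beta})$, and both $e_j$ and $f(\xA_j)-\bar f$ are $\Theta(j^{-2\beta})$.
\end{itemize}
\end{theorem}

Parts (b) and (c) are informative when the infimum is not attained. For example, if $f\in\F_L$ equals $x^{-r}$ for large $x\in\R$, where $r>0$, then (c) applies with $\beta=r/(r+2)$. Part (a) holds on finite horizons, so it also describes the slow initial phase of problems that have minimizers.

Faster rates can be compared when they are uniform in the starting point. Fix $\Delta>0$. Let $N_{\mathsf G}(\epsilon)$ be the least $k$ such that $f(\xG_k)-\bar f\le\epsilon$ for all $x_0$ with $f(x_0)-\bar f\le\Delta$. Let $N_C(\epsilon)$ be the least length of a $C$-safe method whose last iterate has the same property. Either number may be infinite.

\begin{theorem}\label{thm.uniform}
Suppose $f\in\F_L$ is bounded below, $C\ge1$, and $\epsilon_i=2^{-i}\Delta$. Then for all $r\ge1$
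\[
N_C(\epsilon_r)\le4\sum_{i=1}^r\sqrt{N_{\mathsf G}(\epsilon_{i+1})},\qquad
N_{\mathsf G}(\epsilon_r)\le500\,C^2\sum_{i=1}^r\left(N_C(\epsilon_{i+1})+1\right)^2.
\]
A restarted accelerated method achieves the first bound. In particular, for every $\beta>0$, $N_C(\epsilon)=\Oh(\epsilon^{-1/(2\beta)})$ if and only if $N_{\mathsf G}(\epsilon)=\Oh(\epsilon^{-1/\beta})$.
\end{theorem}

The first inequality is the familiar restart argument~\cite{NemiN85,RouldA20}. The second is its converse.

The last theorem shows that the order $(k/m)^2$ in~\eqref{eq.instance} is optimal, even if the accelerated method is replaced by an arbitrary deterministic algorithm.

\begin{theorem}\label{thm.sharp}
Suppose $6\le k\le m$, $n=2m+3$, and $x_0=0\in\R^n$. Consider a deterministic algorithm that evaluates the objective and its gradient at $m$ adaptively chosen points and returns $\hat x$. There exist $f\in\F_L$ on $\R^n$ and a $7$-safe method of length $k$ such that $x_k$ minimizes $f$, whereas
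\[
f(\hat x)-\bar f\ge\frac1{162}\left(\frac{k-1}{m+1}\right)^2\left(f(x_0)-\bar f\right)>0.
\]
\end{theorem}

Both restrictions on the competitors in Theorem~\ref{thm.instance} are needed. Without safety, one long step achieves any decrease on a nonconstant linear function. Without fixed coefficients, a univariate method can double its step until the derivative vanishes or changes sign. This rule satisfies \eqref{S1} with $C=3$, and it decreases a linear function by an amount exponential in $k$.

\medskip

Dividing $f$ by $L$ reduces all four theorems to the case $L=1$, which is assumed from now on. The first three follow from a bound on how far a safe method can travel.

\begin{lemma}\label{the.lemma}
Suppose $f\in\F_1$ and $x_0,\dots,x_k$ are generated by a $C$-safe method. Let $\delta:=f(x_0)-\min_{j\le k}\psi_f(x_j^+)$. Then for $j=0,\dots,k$
\begin{equation}\label{eq.speed1}
\|x_j^+-x_0\|^2\le72\,C^2(j+1)^2\delta.
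\end{equation}
If $f$ is bounded below, then also
\begin{equation}\label{eq.speed2}
\|x_j^+-x_0\|\le9C\sum_{i=1}^{j+1}\sqrt{E(i^2)}.
\end{equation}
If in addition the method always satisfies \eqref{S2}, then for $j=1,\dots,k$
\begin{equation}\label{eq.direct}
f(x_j)-\bar f\le5C^2E\left((j+1)^2\right).
\end{equation}
\end{lemma}

Inequality~\eqref{eq.direct} goes in the same direction as~\cite{GrimW26}. The lower bounds come from~\eqref{eq.speed1} and~\eqref{eq.speed2}. Section~\ref{sec.proof} proves the lemma, and Section~\ref{sec.sharp} proves Theorem~\ref{thm.sharp}.

\medskip

\noindent{\bf Proof of Theorem~\ref{thm.instance}.}
By~\eqref{eq.plus}, the left-hand side of~\eqref{eq.converse} is at most $\delta$, and some $p=x_j^+$ has $f(p)\le f(x_0)-\delta$. Let $\kappa=36C^2(k+1)^2/t$ and $s=1/(1+2\kappa)$. Take $x=x_0+s(p-x_0)$ in~\eqref{eq.M}. Convexity and~\eqref{eq.speed1} give
\[
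f(x_0)-M(t)\ge(s-\kappa s^2)\delta=\frac{1+\kappa}{(1+2\kappa)^2}\,\delta\ge\frac{\delta}{1+4\kappa}.
\]
This proves~\eqref{eq.converse}. For~\eqref{eq.instance}, take $t=(m+1)^2/4$ and use~\eqref{eq.upper}.
\qed

\medskip

\noindent{\bf Proof of Theorem~\ref{thm.rates}.}
(a) The accelerated method is $1$-safe, so $Q_{\mathsf{best}}\le Q_{\mathsf A}$. Smoothness and~\eqref{eq.plus} give, for all $x$,
\[
f(x_0)-\bar f\le f(x)-\bar f+\tfrac12\|\nabla f(x)\|^2+\|x-x_0\|^2\le2(f(x)-\bar f)+\|x-x_0\|^2.
\]
Thus $e_0\le2E(1)$. Together with~\eqref{eq.upper} and $E(t/4)\le4E(t)$, this yields $Q_{\mathsf A}\le4Q_{\mathsf{conj}}$ and $Q_{\mathsf G}\le2Q_{\mathsf{conj}}$. For another method that always satisfies \eqref{S2}, use~\eqref{eq.direct} instead of~\eqref{eq.upper}.

It remains to bound $Q_{\mathsf{conj}}$ by a multiple of $\min\{Q_{\mathsf{best}},Q_{\mathsf G}\}$, and it suffices to do so for finite $k$. Take any $a>0$ with $a^2>\min\{Q_{\mathsf{best}},Q_{\mathsf G}\}$, so that in particular $e_0\le a^2$. For each $J=1,\dots,k+1$ there is a point $v_J$ with $f(v_J)-\bar f\le a^2J^{-2\beta}$ and
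\begin{equation}\label{eq.v}
\|v_J-x_0\|\le9C\sum_{i=1}^J\sqrt{E(i^2)}.
\end{equation}
Indeed, if $a^2>Q_{\mathsf{best}}$, take $v_J=x_{J-1}^+$ for a suitable safe method and apply~\eqref{eq.speed2}. If $a^2>Q_{\mathsf G}$, take $v_J=\xG_{J^2-1}$. In that case, let $x$ attain the minimum in~\eqref{eq.M} for $t=J^2$. By~\eqref{eq.u}, both $\|v_J-x\|^2$ and $\|x_0-x\|^2$ are at most $2J^2E(J^2)$. This implies~\eqref{eq.v} because $E$ is nonincreasing.

The rest is an absorption argument of the kind used for inverse theorems in approximation theory~\cite{DeVoL93}. Let
\[
A:=\max_{N=1,\dots,k+1}N^\beta\sqrt{E(N^2)},\qquad \Lambda:=\left(\frac{18C}{1-\beta}\right)^{1/(1-\beta)}.
\]
If $N<\Lambda$, then $N^\beta\sqrt{E(N^2)}\le\Lambda^\beta a$. If $\Lambda\le N\le k+1$, take $J=\lfloor N/\Lambda\rfloor\ge N/(2\Lambda)$ and $x=v_J$ in~\eqref{eq.M}. Since $\sum_{i\le J}i^{-\beta}\le J^{1-\beta}/(1-\beta)$,
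\[
N^\beta\sqrt{E(N^2)}\le a\left(\frac NJ\right)^\beta+\frac{9CA}{1-\beta}\left(\frac JN\right)^{1-\beta}\le(2\Lambda)^\beta a+\frac A2.
\]
Hence $A\le2(2\Lambda)^\beta a$. Monotonicity of $E$ gives $Q_{\mathsf{conj}}\le4A^2$, which proves (a).

(b) Let $\alpha=2\beta/(1+\beta)<1$. By~\eqref{eq.M},
\[
E(t)=\max_z\left\{f^*(0)-f^*(z)+\ip{z}{x_0}-\tfrac t2\|z\|^2\right\}.
\]
If $Q_{\mathsf{conj}}<\infty$ and $0<\|z\|\le1$, the choice $t=\|z\|^{-2/(1+\beta)}$ gives~\eqref{eq.holder} with $c=Q_{\mathsf{conj}}+\|x_0\|+\frac12$. Conversely, \eqref{eq.holder} and convexity give $f^*(0)-f^*(z)\le c\|z\|^\alpha+c\|z\|$ for all $z$. Therefore $E(t)=\Oh(t^{-\alpha/(2-\alpha)}+t^{-1})=\Oh(t^{-\beta})$.

(c) The upper bounds follow from~\eqref{eq.upper}. By hypothesis there are $c_1,c_2>0$ such that $E(t)\ge c_1t^{-\beta}$ for $t\ge1$, and such that~\eqref{eq.v} implies $\|v_J-x_0\|^2\le2c_2J^{2-2\beta}$. For any point satisfying~\eqref{eq.v} and any $\lambda\ge1$,
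\[
f(v_J)-\bar f\ge E(\lambda J^2)-\frac{\|v_J-x_0\|^2}{2\lambda J^2}\ge\left(c_1\lambda^{-\beta}-c_2\lambda^{-1}\right)J^{-2\beta}.
\]
Fix $\lambda$ so large that the coefficient is positive. Apply the bound to $x_{J-1}^+$ for an arbitrary safe method, and to $\xG_{J^2-1}$. The lower bounds follow, since $f(x_j)\ge f(x_j^+)$ and $f(\xG_j)$ is nonincreasing.
\qed

\medskip

The range of $\beta$ in part (a) cannot be enlarged. For $\beta=1$, take $f(x)=\log(1+e^{-x})$, $x_0=0$, and $k=\infty$. Induction gives $\exp(\xG_j)\ge1+j/2$, so $Q_{\mathsf G}$ is finite. However, $tE(t)$ is unbounded because $f$ has no minimizer. For $\beta>1$ and $C\ge7$, Theorem~\ref{thm.sharp} with $m/k\to\infty$ shows that the ratio $Q_{\mathsf A}/Q_{\mathsf{best}}$ at horizon $m$ is unbounded.

\medskip

\noindent{\bf Proof of Theorem~\ref{thm.uniform}.}
In each inequality, assume the right-hand side is finite.

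Suppose $f(x_0)-\bar f\le\epsilon_{i-1}$, and let $T=N_{\mathsf G}(\epsilon_{i+1})$. By the Cauchy--Schwarz inequality and~\eqref{eq.plus},
\[
\|\xG_T-x_0\|^2\le T\sum_{j<T}\|\nabla f(\xG_j)\|^2\le2T\epsilon_{i-1}.
\]
For $m=\lfloor4\sqrt T\rfloor$, inequality~\eqref{eq.upper} and the choice $x=\xG_T$ in~\eqref{eq.M} give
\[
f(\xA_m)-\bar f\le\epsilon_{i+1}+\frac{4T\epsilon_{i-1}}{(m+1)^2}\le\epsilon_i.
\]
(This is immediate if $T=0$.) Concatenating these runs for $i=1,\dots,r$ yields a $1$-safe method and proves the first inequality.

Now suppose $\gamma:=f(x_0)-\bar f\in(\epsilon_i,\Delta]$, and let $k=N_C(\epsilon_{i+1})$. Run the corresponding safe method from $x_0$. Then $f(x_k^+)\le f(x_0)-\gamma/2$, and $\delta\le\gamma$ in Lemma~\ref{the.lemma}. By convexity and~\eqref{eq.speed1},
\[
\gamma^2/4\le\|\nabla f(x_0)\|^2\,\|x_k^+-x_0\|^2\le72\,C^2(k+1)^2\gamma\,\|\nabla f(x_0)\|^2.
\]
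By~\eqref{eq.plus}, a gradient step from any such point multiplies the error by at most $1-1/(576C^2(k+1)^2)$. Hence the gradient method passes from error $\epsilon_{i-1}$ to error $\epsilon_i$ within
\[
\left\lceil576(\ln2)\,C^2(k+1)^2\right\rceil\le500\,C^2(k+1)^2
\]
steps. Summing over $i$ proves the second inequality. The last assertion follows by summing geometric series.
\qed

\section{Proof of Lemma~\ref{the.lemma}}
\label{sec.proof}

Safety refers to minimizers, and those of $f$ may be remote or absent. The next lemma turns an arbitrary reference point into a minimizer of a larger problem without changing the iterates. The cost is an extra initial distance, which grows with the amount by which the iterates improve on the reference point.

\begin{lemma}\label{lemma.lift}
Suppose $f\in\F_1$ and $x_0,\dots,x_j$ are generated by a fixed-step method, with $j\ge1$. Suppose $p\in\R^n$ and $\eta\ge0$ satisfy $\psi_f(p)\le\psi_f(x_i^+)+\eta$ for all $i<j$. Then there is $F\in\F_1$ on $\R^n\times\R^{j+1}$ with the following properties.
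\begin{itemize}
\item[(i)] $F$ has a minimizer $P=(p,\bar w)$ with $F(P)=\psi_f(p)$ and $\|\bar w\|^2=8(j+1)^2\eta$.
\item[(ii)] The method applied to $F$ from $X_0=(x_0,0)$ has $j$-th iterate of the form $X_j=(x_j,w_j)$.
\item[(iii)] $F(X_j)\ge f(x_j)$ and $F(X_j)\ge\psi_f(p)+\frac12\dist\left(x_j,\conv\{p,x_0^+,\dots,x_{j-1}^+\}\right)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $s=\sqrt{8(j+1)\eta}$, and consider this version of Nesterov's worst-case quadratic~\cite[Section 2.1.2]{Nest04}:
\[
q(w)=\frac18\left((w^{(1)}-s)^2+\sum_{l=1}^{j}\left(w^{(l+1)}-w^{(l)}\right)^2\right),\qquad w\in\R^{j+1}.
\]
Then $q\in\F_1$, and $q$ attains its minimum value $0$ at $\bar w=(s,\dots,s)$. If $w^{(j+1)}=0$, the $j+1$ differences above sum to $-s$, so $q(w)\ge s^2/(8(j+1))=\eta$.

Apply the method to $F_0(x,w):=f(x)+q(w)$ from $(x_0,0)$. The coefficients are fixed, so the iterates are $X_i=(x_i,w_i)$, where the $w_i$ are the iterates for $q$. By induction, $w_i$ is supported on the first $i$ coordinates and $\nabla q(w_i)$ on the first $i+1$. Thus for $i<j$ the last coordinate of $w_i^+:=w_i-\nabla q(w_i)$ vanishes, and $\psi_q(w_i^+)\ge q(w_i^+)\ge\eta$.

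The function $F_0$ is the envelope of $\Psi_0(x,w):=\psi_f(x)+\psi_q(w)$. Let $P=(p,\bar w)$ and $P_i=(x_i^+,w_i^+)$. Then
\begin{equation}\label{eq.above}
\Psi_0(P_i)\ge\psi_f(x_i^+)+\eta\ge\psi_f(p)=\Psi_0(P)\quad\text{for }i<j.
\end{equation}
Let $K=\conv\{P,P_0,\dots,P_{j-1}\}$, and let $F$ be the envelope of the closed proper convex function
\[
\Psi(X):=\begin{cases}\max\{\Psi_0(X),\psi_f(p)\}&\text{if }X\in K,\\ \infty&\text{otherwise.}\end{cases}
\]
The point $P$ minimizes $\Psi$, which gives (i).

For $i<j$, the point $P_i$ minimizes $\Psi_0+\frac12\|X_i-\cdot\|^2$. We have $\Psi\ge\Psi_0$, with equality at $P_i$ by~\eqref{eq.above}. So $P_i$ also minimizes $\Psi+\frac12\|X_i-\cdot\|^2$, and therefore
\[
\nabla F(X_i)=X_i-P_i=\nabla F_0(X_i).
\]
The method thus generates the same points $X_0,\dots,X_j$ on $F$ as on $F_0$. This gives (ii).

Finally, $F\ge F_0$ and $F\ge\psi_f(p)+\frac12\dist(\cdot,K)^2$. Since $q\ge0$ and projection onto $\R^n$ does not increase distances, (iii) follows.
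\end{proof}

To prove Lemma~\ref{the.lemma}, fix a real number $\ell\le\min_{j\le k}\psi_f(x_j^+)$. Define $\sigma_j\ge0$ and $S_j$ by
\begin{equation}\label{eq.sigma}
\sigma_j^2:=\min_p\left\{\frac{\|p-x_0\|^2}{(j+1)^2}+8\max\{\psi_f(p)-\ell,0\}\right\},\qquad S_j:=\sum_{i=0}^j\sigma_i.
\end{equation}
The sequence $\sigma_j$ is nonincreasing, so $(j+1)\sigma_j\le S_j$. The main step is to show by induction that
\begin{equation}\label{eq.claim}
\|x_j^+-x_0\|\le3CS_j,\qquad j=0,\dots,k.
\end{equation}

Given $j$, let $p$ attain the minimum in~\eqref{eq.sigma}, and let $\eta=\max\{\psi_f(p)-\ell,0\}$. Then
\[
\|p-x_0\|\le(j+1)\sigma_j,\qquad 8\eta\le\sigma_j^2,\qquad \psi_f(p)\le\psi_f(x_i^+)+\eta\ \text{ for all }i\le k.
\]
Since $x_j^+$ minimizes the $1$-strongly convex function $\psi_f+\frac12\|x_j-\cdot\|^2$,
\begin{equation}\label{eq.three}
\|x_j^+-x_j\|^2+\|x_j^+-p\|^2\le\|x_j-p\|^2+2\eta.
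\end{equation}
For $j=0$ this gives $\|x_0^+-x_0\|\le\sigma_0$, so~\eqref{eq.claim} holds. For $j\ge1$, take $F$ from Lemma~\ref{lemma.lift}. Its minimizer satisfies $\|X_0-P\|=(j+1)\sigma_j$. The method is safe on $F$, so one of two cases occurs.

First, suppose \eqref{S1} holds for $X_j$. Then $\|x_j-p\|\le C(j+1)\sigma_j$, and~\eqref{eq.three} gives $\|x_j^+-p\|\le2C(j+1)\sigma_j$. Hence
\[
\|x_j^+-x_0\|\le3C(j+1)\sigma_j\le3CS_j.
\]

Second, suppose \eqref{S2} holds for $X_j$, that is, $F(X_j)\le\psi_f(p)+\frac12C^2\sigma_j^2$. By Lemma~\ref{lemma.lift}(iii), $x_j$ is within distance $C\sigma_j$ of $H:=\conv\{p,x_0^+,\dots,x_{j-1}^+\}$, and
\begin{equation}\label{eq.value}
f(x_j)\le\psi_f(p)+\tfrac12C^2\sigma_j^2.
\end{equation}
By~\eqref{eq.plus} and~\eqref{eq.value},
\[
\|x_j^+-x_j\|^2=2\left(f(x_j)-\psi_f(x_j^+)\right)\le C^2\sigma_j^2+2\eta\le4C^2\sigma_j^2.
\]
So $x_j^+$ is within distance $3C\sigma_j$ of $H$. The set $H$ lies in the ball of radius $3CS_{j-1}$ about $x_0$, by the induction hypothesis and because $\|p-x_0\|\le2j\sigma_j\le2S_{j-1}$. This completes the proof of~\eqref{eq.claim}.

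It remains to bound $\sigma_j$. Let $x$ be any point with $\psi_f(x^+)\ge\ell$. Take $p=x^+$ in~\eqref{eq.sigma} and use~\eqref{eq.plus} to get
\begin{align}
\sigma_j^2&\le\frac{2\|x-x_0\|^2+2\|\nabla f(x)\|^2}{(j+1)^2}+8(f(x)-\ell)-4\|\nabla f(x)\|^2\notag\\
&\le8\left(f(x)-\ell+\frac{\|x-x_0\|^2}{2(j+1)^2}\right).\label{eq.sigma.bound}
\end{align}
With $\ell=f(x_0)-\delta$ and $x=x_0$, this gives $\sigma_j^2\le8\delta$. Then~\eqref{eq.claim} yields~\eqref{eq.speed1}.

With $\ell=\bar f$, every $x$ is allowed in~\eqref{eq.sigma.bound}, so $\sigma_j^2\le8E((j+1)^2)$. Then~\eqref{eq.claim} yields~\eqref{eq.speed2}. If the method always satisfies \eqref{S2}, then~\eqref{eq.value} holds for every $j\ge1$, and so
\[
f(x_j)-\bar f\le\eta+\tfrac12C^2\sigma_j^2\le(1+4C^2)E\left((j+1)^2\right).
\]
This proves~\eqref{eq.direct}.
\qed

\section{Proof of Theorem~\ref{thm.sharp}}
\label{sec.sharp}

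The proof starts from a hard function for the given algorithm. It then encodes the minimizer in a gradient difference at a place the algorithm never visits.

The second step uses the interpolation theorem of Taylor, Hendrickx, and Glineur~\cite[Theorem 4]{TaylHG17}. Given finitely many triples $(x_a,g_a,f_a)$, there is $f\in\F_1$ with $f(x_a)=f_a$ and $\nabla f(x_a)=g_a$ for all $a$ if and only if
\begin{equation}\label{eq.interp}
f_a-f_b-\ip{g_b}{x_a-x_b}-\tfrac12\|g_a-g_b\|^2\ge0\quad\text{for all }a,b.
\end{equation}

First, construct the hard function by the smoothed resisting oracle of~\cite{GuzmN15,NemiY83}. Let $N=m+1$, $R=6N^{3/2}$, and $\lambda=16/(k-1)^2<1$. Write points as $(s,w)\in\R\times\R^{2N}$, and count $\hat x$ as query number $N$. At the $i$-th query $(s_i,w_i)$, choose a unit vector $a_i$ orthogonal to $w_1,\dots,w_i,a_1,\dots,a_{i-1}$. Answer with the value and gradient of $\frac\lambda2(s-R)^2+q_i(w)$, where $q_i$ is the envelope of
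\[
\chi_i(w):=\max\left\{0,\ \max_{l\le i}\left(\ip{a_l}{w}+3(2N-l)\right)\right\}.
\]
Since $\ip{a_l}{w_i}=0$ for $l\ge i$, the functions $\chi_i$ and $\chi_N$ agree within distance $3/2$ of $w_i$. Both are $1$-Lipschitz, so the minimum defining their envelopes at $w$ is attained within distance $1$ of $w$. Hence $q_i=q_N$ near $w_i$, and all answers are those of
\[
f_0(s,w):=\tfrac\lambda2(s-R)^2+q_N(w).
\]
This function attains its minimum value $0$ at $\bar x=(R,-6N\sum_la_l)$, and $\|\bar x\|=\sqrt2R$. Because $\chi_N-\frac12\le q_N\le\chi_N$,
\begin{equation}\label{eq.gaps}
f_0(\hat x)\ge3N-\tfrac12\ge\frac{R^2}{18N^2},\qquad
0<f_0(0)\le\frac{\lambda R^2}{2}+6N\le\frac{9R^2}{(k-1)^2}.
\end{equation}

Second, define the competitor. Its first iterates are the points $y_0,\dots,y_{k-3}$ of the accelerated method. Their gradients determine $d:=\xA_{k-2}-x_0$. For constants $0<\tau<\tau+\omega<1$ to be chosen, its last three iterates are
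\[
x_{k-2}=x_0+\tau d,\qquad x_{k-1}=x_0+(\tau+\omega)d,\qquad x_k=x_0+6\left(v-\tfrac12d\right),
\]
where $v=(\nabla f(x_{k-1})-\nabla f(x_{k-2}))/\omega$. This is a fixed-step method, and $x_1,\dots,x_{k-1}$ satisfy \eqref{S1} with $C=1$. For any objective in $\F_1$, inequality~\eqref{eq.interp} gives $\|v\|^2\le\ip vd$, or equivalently $\|v-\frac12d\|\le\frac12\|d\|$. Also $\|d\|$ is at most twice the distance from $x_0$ to any minimizer. So $x_k$ satisfies \eqref{S1} with $C=7$.

Third, modify $f_0$. Compute $y_0,\dots,y_{k-3}$ and $d$ for $f_0$ and $x_0=0$. The $s$-coordinate $d_s$ of $d$ results from $k-2$ accelerated steps on $\frac\lambda2(s-R)^2$. By~\eqref{eq.upper}, $\frac\lambda2(d_s-R)^2\le2R^2/(k-1)^2$, so $\|d\|\ge d_s\ge R/2$. The vector
\[
\bar v:=\tfrac12d+\tfrac16\bar x
\]
therefore satisfies $\|\bar v-\frac12d\|=\sqrt2R/6\le\frac12\|d\|$, that is, $\|\bar v\|^2\le\ip{\bar v}{d}$.

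Let $Z$ consist of the $N$ queries, the points $y_0,\dots,y_{k-3}$, and $\bar x$. Choose $\tau\in(0,1)$ so that the $s$-coordinate of $y:=\tau d$ differs from that of every point of $Z$. For the data of $f_0$ at two points with $s$-coordinates $s$ and $s'$, the left-hand side of~\eqref{eq.interp} is at least $\frac12(\lambda-\lambda^2)(s-s')^2$. Hence~\eqref{eq.interp} is strict between $y$ and each point of $Z$, in both orders. To the data of $f_0$ on $Z\cup\{y\}$ add the triple
\[
\left(y+\omega d,\quad\nabla f_0(y)+\omega\bar v,\quad f_0(y)+\omega\ip{\nabla f_0(y)}{d}+\tfrac12\omega^2\ip{\bar v}{d}\right).
\]
Between this triple and that of $y$, the left-hand side of~\eqref{eq.interp} equals $\frac12\omega^2(\ip{\bar v}{d}-\|\bar v\|^2)\ge0$ in both orders. Between this triple and the points of $Z$, it is positive for small $\omega>0$ by continuity. Fix such an $\omega<1-\tau$, and let $f\in\F_1$ interpolate all the data.

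Since $\nabla f(\bar x)=0$, the point $\bar x$ minimizes $f$ and $\bar f=0$. On $f$ the competitor obtains $v=\bar v$ and so reaches $x_k=\bar x$. The given algorithm receives the same answers as on $f_0$ and returns $\hat x$. The theorem now follows from~\eqref{eq.gaps}.
\qed

\section{Potential extensions}

Two natural questions are left open.

\subsection{Weaker safety conditions}

The first case in the proof of~\eqref{eq.claim} does not use the induction hypothesis. For this reason Theorem~\ref{thm.rates} and Theorem~\ref{thm.uniform} remain valid for competitors that satisfy \eqref{S1} at their last iterate only and are unrestricted before it. The second case does use the earlier iterates. It would be interesting to know whether \eqref{S2} at the last iterate alone is enough. A positive answer would extend these two theorems to every fixed-step method that is worst-case optimal, up to a constant, for one given horizon.

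\subsection{Proximal methods}

The upper bound~\eqref{eq.upper} has proximal and Bregman versions~\cite{GutmP19,GutmP23}. A converse would show that the accelerated proximal gradient method~\cite{BeckT09} is instance optimal in the same sense. The missing step is an analogue of Lemma~\ref{lemma.lift}. Its truncation acts on the whole objective, whereas a proximal method sees the two summands through separate oracles.

\begin{thebibliography}{99}

\bibitem{BausC17} H. Bauschke and P. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BeckT09} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{Brez74} D. Br\'ezis. Classes d'interpolation associ\'ees \`a un op\'erateur monotone et applications. Thesis, Universit\'e Paris VI, 1974.

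\bibitem{DeVoL93} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{Dror17} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity}, 39:1--16, 2017.

\bibitem{DrorT14} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145:451--482, 2014.

\bibitem{EnglHN96} H. Engl, M. Hanke, and A. Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{GrimW26} B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.

\bibitem{GutmP19} D. Gutman and J. Pe\~na. Convergence rates of proximal gradient methods via the convex conjugate. \emph{SIAM J. Optim.}, 29:162--174, 2019.

\bibitem{GutmP23} D. Gutman and J. Pe\~na. Perturbed Fenchel duality and first-order methods. \emph{Math. Program.}, 198:443--469, 2023.

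\bibitem{GuzmN15} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31:1--14, 2015.

\bibitem{Hank91} M. Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. \emph{Numer. Math.}, 60:341--373, 1991.

\bibitem{KimF16} D. Kim and J. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159:81--107, 2016.

\bibitem{NecoNG19} I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.}, 175:69--107, 2019.

\bibitem{NemiN85} A. Nemirovski and Y. Nesterov. Optimal methods of smooth convex minimization. \emph{USSR Comput. Math. Math. Phys.}, 25:21--30, 1985.

\bibitem{NemiY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

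\bibitem{Nest83} Y. Nesterov. A method of solving a convex programming problem with convergence rate $\Oh(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.

\bibitem{Nest04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Pena17} J. Pe\~na. Convergence of first-order methods via the convex conjugate. \emph{Oper. Res. Lett.}, 45:561--564, 2017.

\bibitem{RouldA20} V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. \emph{SIAM J. Optim.}, 30:262--289, 2020.

\bibitem{Ryu26} E. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

\bibitem{SiegW23} J. Siegel and S. Wojtowytsch. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610, 2023.

\bibitem{TaylHG17} A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

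\bibitem{YangDDSXW26} Y. Yang, X. Dai, W. Deng, Y. Shi, F. Xu, and T. Wu. No universal remainder rate for Chambolle--Dossal acceleration. arXiv:2609.31557, 2026.

\end{thebibliography}

\end{document}
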